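\documentclass[letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\algo}[1]{\textsc{#1}\xspace}
\newcommand{\ltsp}{\algo{LTSP}}
\newcommand{\gs}{\algo{GS}}
\newcommand{\skel}{\algo{Skeleton}}
\newcommand{\cutskel}{\algo{CutSkeleton}}
\newcommand{\simpleskel}{\algo{SimpleSkeleton}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}

\title{An Approximation Scheme for Linear Tape Scheduling\\ with Multi-File Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magnetic tapes hold large archives, whose users often recall a whole dataset and
can only start working when its last file has arrived. Existing guarantees for
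linear tapes concern requests for a single file, for which the average service
time can be minimized in time polynomial in the number of requests. When requests
are sets of files, the same objective on an ordinary single machine amounts to
scheduling with precedence constraints, which has no approximation scheme under
standard complexity assumptions.

We show that a linear tape behaves much better. We use the offline model of
Honor\'e, Simon and Suter: one track, one speed, a head starting at the right end,
and an arbitrary U-turn penalty. We give an efficient polynomial-time
approximation scheme for requests consisting of arbitrary sets of files. More
generally, it applies whenever the cost of waiting is a monotone submodular
function of the unread files. For explicitly listed sets, polynomially bounded
numbers and any fixed accuracy, it can be made to run in almost linear time. We
also determine the limits of this result. The problem is strongly NP-hard with at
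most two files per request. If the requested data may be replicated in several
files, the approximation threshold becomes exactly $3$: we achieve $3+\eps$ for
every monotone waiting cost, and achieving $3-\eps$ is NP-hard.
\end{abstract}

\section{Introduction}

Magnetic tape is still one of the cheapest ways to keep a very large archive, and
major scientific computing centers rely on it. The price to pay is sequential
access. A drive may have to wind through hundreds of meters of tape between two
files, and it reads each file in one direction only. The order in which pending
reads are served therefore determines how long users wait.

The Linear Tape Scheduling Problem (\ltsp) of Cardonha and Villa
Real~\cite{CR16,CR18} isolates this question. Files lie on a single track and are
read from left to right by a head that starts at the right end. The goal is to
minimize the average service time. Honor\'e, Simon and Suter~\cite{HSS22} added a
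time penalty $U$ for each U-turn and solved the problem exactly, in time polynomial
in the number of requests. Cardonha, Cire and Villa Real~\cite{CCR21} independently
found a polynomial algorithm without penalties.

The purpose of this line of work is to improve the service that users receive. Yet
its objective gives credit for each file separately, whereas a user who restores a
backup or launches an analysis needs a set of files and waits for the last one. The
sets of different users may overlap and be scattered along the tape. We therefore
study \ltsp when a request is an arbitrary set of files.

This changes the nature of the problem. The known dynamic programs remember how
many requests have been skipped, but it now matters which files were skipped.
Moreover, if files could be read in any order without seeking, we would face
single-machine scheduling with precedence constraints~\cite{Woe03}. That problem has
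no approximation scheme unless NP has randomized subexponential
algorithms~\cite{AMMS11}.

Our main result is that this barrier disappears on a linear tape. For any $U$, we
compute a $(1+\eps)$-approximation in time $2^{O(\eps^{-2}\log(2/\eps))}$ times a
polynomial in the input size (Theorem~\ref{thm:main}). The algorithm only needs the
cost of waiting to be a monotone submodular function of the unread files, given by
an oracle. It thus also handles fairness objectives, such as the average service
time of the worst-served $5\%$ of the requests. For the average service time of
explicitly listed sets, with polynomially bounded numbers and fixed $\eps$, we
reduce the running time to almost linear (Theorem~\ref{thm:fast}).

The reason is that, once the long movements of the head are fixed, each file has
only two options. It can be read by a short detour when the head first meets it,
which takes time, or for free when a long movement later crosses it. Skipping a file
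keeps users waiting, which makes every later detour more expensive. Decisions to
skip thus reinforce each other, and the best set of files to read early can be found
by submodular minimization.

We complement the scheme with lower bounds. The problem is strongly NP-hard when each
request has at most two files (Theorem~\ref{thm:nphard}), so neither an exact
polynomial algorithm nor a fully polynomial scheme exists unless
$\mathrm P=\mathrm{NP}$. Submodularity cannot be dropped either. It fails when a
requested object has copies in several files, and it is then NP-hard to achieve any
constant ratio below $3$ (Theorem~\ref{thm:replica}). We match this bound with a
$(3+\eps)$-approximation for every monotone waiting cost and every $U$
(Theorem~\ref{thm:three}).

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up
the model. The algorithms and their analysis are in Section~\ref{sec:algo}, and the
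lower bounds are in Section~\ref{sec:hard}.

\section{Related work}
\label{sec:related}

The nearest results all concern single-file requests. Cardonha and Villa
Real~\cite{CR16,CR18} describe schedules by detours and prove that making one detour
per file is a $3$-approximation when $U=0$. The exact algorithms
of~\cite{HSS22,CCR21} take quartic time. For weights written in binary and $U=0$,
Cardonha, Cire and Villa Real~\cite{CCR21} turn their dynamic program into a fully
polynomial approximation scheme. We are not aware of an earlier study of requests for
sets of files in this model.

If files are replaced by points, \ltsp becomes the Minimum Latency Problem on the
line, solved by Afrati et al.~\cite{ACPPP86}. Sets of points cause no difficulty
there, because the visited points always form an interval. On a tape, any subset of
the files may have been read at a given moment. Sitters~\cite{Sit21} gave
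approximation schemes for minimum latency on trees and in the plane. We borrow his
idea of cutting a solution into independent parts at randomly shifted, geometrically
spaced thresholds. In general metrics, polylogarithmic ratios are known for requests
that are satisfied by covering conditions~\cite{INZ16}.

If the geometry is removed instead, we obtain the Minimum Latency Set Cover
problem~\cite{HL05}. It is as hard to approximate as minimizing the weighted sum of
completion times under precedence constraints~\cite{Woe03}, for which the ratio $2$
is optimal under a strengthened Unique Games Conjecture~\cite{BK09}. Pisaruk, and
later Fokkink, Lidbetter and V\'egh, extended the ratio $2$ to ordering problems with
a submodular cost and a supermodular reward; see~\cite{FLV19,HHL22}. Our submodular
objectives are their rewards. Their results do not apply to tapes, where the elapsed
time is not a function of the set of files read.

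Finally, we use standard tools of submodular optimization: polynomial-time
minimization~\cite{IFF01,Sch00}, cut formulations in the style of
Picard~\cite{Pic76}, and lattice arguments in the style of Topkis~\cite{Top78}.

\section{Model and Problem Descriptions}
\label{sec:model}

We use the tape of~\cite{HSS22}. It has length $m$ and carries disjoint files with
integer endpoints. The head starts at the right end, facing left. It moves at unit
speed, and each U-turn takes an integer time $U\ge0$. A file is read when the head
has crossed it from left to right. All requests are known at time $0$.

We measure positions by their \emph{depth}, the distance to the right end. The head
thus moves \emph{outward} (to the left) to reach new files, and reads them while
moving \emph{inward}. We ignore the files that no request involves and number the
others $F=\{1,\dots,n\}$ by increasing depth. File $f$ occupies the depths
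$[\alpha_f,\beta_f]$, where
\[
0=\beta_0\le\alpha_1<\beta_1\le\alpha_2<\dots<\beta_n\le m .
\]
A \emph{schedule} is a trajectory that reads all of $F$. We write $t_f$ for the first
time at which $f$ has been read. The head is at depth $\alpha_f$ at that time. If, at
time $t$, the head is at depth $y$, has traveled a total distance $I$ inward and has
completed $z$ U-turns, then
\begin{equation}
\label{eq:time}
t\ \ge\ y+2I+zU .
\end{equation}

The objective is given by a \emph{backlog function} $g:2^F\to\mathbb Z_{\ge0}$, which
is nondecreasing and satisfies $g(\emptyset)=0$. We pay $g(R)$ per time unit while
$R$ is the set of unread files. For a vector of times $t\in\mathbb R_{\ge0}^F$, this
gives
\[
\cost(t)=\int_0^\infty g(\{f:t_f>\tau\})\,d\tau .
\]
This quantity is nondecreasing in $t$, and $\cost(ct)=c\cdot\cost(t)$ for $c>0$. For
any ordering of the files such that $t_{f_1}\le\dots\le t_{f_n}$, we have
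\begin{equation}
\label{eq:lovasz}
\cost(t)=\sum_{i=1}^n t_{f_i}\cdot\big(g(\{f_i,\dots,f_n\})-g(\{f_{i+1},\dots,f_n\})\big),
\end{equation}
so $\cost$ is the Lov\'asz extension of $g$~\cite{Lov83}. The smallest cost of a
schedule is denoted by $\opt$. Recall that $g$ is \emph{submodular} if
$g(A\cup B)+g(A\cap B)\le g(A)+g(B)$ for all $A,B$. Three kinds of backlog functions
are of interest.

\paragraph{Set requests.}
Request $u$ is a nonempty set $S_u\subseteq F$ with an integer multiplicity
$x_u\ge1$, and is served at time $\max_{f\in S_u}t_f$. The sum of the service times
corresponds to
\[
g(R)=\sum_{u\,:\,S_u\cap R\ne\emptyset}x_u ,
\]
which is submodular. The problem of~\cite{HSS22} is the case $|S_u|=1$.

\paragraph{Tail objectives.}
For the same $g$ and a positive integer $\kappa$, the backlog function
$\min(g,\kappa)$ measures the sum of the $\kappa$ largest service times. It is
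submodular as well.

\paragraph{Replicated requests.}
A file may aggregate several objects, and an object may have copies in several
files. A replicated request is a list of objects, and is served once some copy of
each has been read. The total multiplicity of the unserved requests is a backlog
function, but in general it is not submodular.

\section{Algorithm}
\label{sec:algo}

We now present \skel, an approximation scheme for submodular backlog functions. After
three preliminary lemmas and a look at what existing algorithms provide, we describe
the scheme and prove its guarantee. We then derive two variants, one faster and one
more general.

\subsection{Preliminaries}

For files $a\le b$, the \emph{detour} $[a,b]$ is the following movement. The head,
at depth $\beta_b$ and facing outward, turns, moves to $\alpha_a$, turns again and
returns to $\beta_b$. We identify the detour with the set $\{a,\dots,b\}$ of files it
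reads, and call $b$ its \emph{deep end}. Its \emph{span} is $\beta_b-\alpha_a$ and its
\emph{weight} is
\[
w([a,b])=\beta_b-\alpha_a+U .
\]
A detour lasts twice its weight.

It is known that schedules can be described by detours~\cite{CR16,HSS22}. We need
this fact separately for each file. Given a schedule, let $h(f)\ge f$ be the largest
index $h$ such that the head has reached $\beta_h$ by time $t_f$. Let $H$ be the set
of values taken by $h(\cdot)$. For $h\in H$, define the detour
\[
O_h=\big[\min\{f:h(f)=h\},\ h\big].
\]
Note that $f\in O_{h(f)}$.

\begin{lemma}
\label{lem:detours}
For every schedule and every file $f$,
\[
t_f\ \ge\ 2\beta_{h(f)}-\alpha_f+U+2\sum_{h\in H,\ h<h(f)}w(O_h).
\]
\end{lemma}

\begin{proof}
Let $\tau_h$ be the first time the head reaches $\beta_h$. It faces outward at that
time. Take $h\in H$ with $h<h(f)$, and write $O_h=[a,h]$. As
$\tau_h\le t_a<\tau_{h+1}$, the head visits $\alpha_a$ between $\tau_h$ and
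$\tau_{h+1}$. During this period, it therefore moves inward by at least
$\beta_h-\alpha_a$ and makes at least two U-turns. Between $\tau_{h(f)}$ and $t_f$, it
moves inward by at least $\beta_{h(f)}-\alpha_f$ and makes at least one U-turn. These
periods do not overlap, so the claim follows from~\eqref{eq:time} with $y=\alpha_f$.
\end{proof}

For $X\subseteq F$, let $\lambda(X)$ be the smallest total weight of a family of
detours covering $X$.

\begin{lemma}
\label{lem:lambda}
The function $\lambda$ is nonnegative, nondecreasing and submodular. An optimal cover
of $X$ by disjoint detours with endpoints in $X$ can be found in one scan of $X$.
\end{lemma}

\begin{proof}
We show that $\lambda(X)$ is the length of $\bigcup_{f\in X}[\alpha_f-U,\beta_f]$,
which implies the first statement. The weight of a detour $[a,b]$ is the length of
$[\alpha_a-U,\beta_b]$, and this interval contains $[\alpha_f-U,\beta_f]$ for each file
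$f$ of the detour. So any cover weighs at least the length of the union. Conversely,
each connected component of the union has the form $[\alpha_a-U,\beta_b]$, where $a$
and $b$ are the first and last files contributing to it. The corresponding detours
cover $X$.
\end{proof}

The next fact is folklore.

\begin{lemma}
\label{lem:product}
Let $L$ and $G$ be nonnegative submodular functions. If $L$ is nondecreasing and $G$
is nonincreasing, then $L\cdot G$ is submodular.
\end{lemma}

\begin{proof}
For $f\notin Z$, adding $f$ to $Z$ changes $L\cdot G$ by
\[
\big(L(Z+f)-L(Z)\big)\cdot G(Z+f)\ -\ L(Z)\cdot\big(G(Z)-G(Z+f)\big).
\]
Both factors of the first product are nonnegative and nonincreasing in $Z$. Both
factors of the second are nonnegative and nondecreasing in $Z$. The change is thus
nonincreasing in $Z$, which characterizes submodularity.
\end{proof}

\subsection{Existing algorithms}

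The greedy algorithm \gs of~\cite{CR16} makes the detour $[f,f]$ for every file. When
$U=0$, it reads $f$ by time $3\beta_f$, while no schedule reads $f$ before time
$\beta_f$. It is therefore a $3$-approximation for every backlog function. When $U$ is
large, it makes too many U-turns and its ratio is unbounded.

The dynamic program of~\cite{HSS22} optimizes an interval of files given only the
number of skipped requests. With set requests, the benefit of reading a file depends
on the status of other files anywhere on the tape, so this number is no longer enough.
Theorem~\ref{thm:nphard} will show that the obstacle is real.

\subsection{Algorithm}

Fix $\eps\in(0,1]$, and let $k=\lceil 90/\eps\rceil$ and $\delta=1/k$.

\paragraph{Cells, blocks and windows.}
For $\eta>0$, the \emph{$\eta$-partition} of a list of consecutive files is built
greedily. Its first group consists of the first file $a$ of the list and of all
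following files $f$ of the list such that
\[
\beta_f+U\le(1+\eta)(\alpha_a+U).
\]
The remaining files are partitioned in the same way. Hence a group starting at $a$
either is a single file or has span at most $\eta(\alpha_a+U)$.

The \emph{cells} $K_1,K_2,\dots$ are the groups of the $\delta$-partition of $F$. The
\emph{blocks} are the groups of the $\delta^2$-partitions of the cells. Let
$b_j=\max_{f\in K_j}\beta_f$ and $r_j=b_j+U$.

Given a \emph{shift} $\xi\in\{0,\dots,k-1\}$, we gather cells into \emph{windows}. For
each integer $p\equiv\xi\pmod k$, the cells $K_j$ with $2^{p-k}<r_j\le2^p$, if there
are any, form one window. We call $2^p$ its \emph{threshold}, and we identify a window
with its set of files.

\paragraph{Skeletons.}
A \emph{skeleton} of a window $W$ assigns at most one detour $D_j$ to each cell $K_j$
of $W$, subject to two rules:
\begin{enumerate}
\item $D_j$ is a union of consecutive blocks of $W$, and its deep end lies in $K_j$;
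\item the last cell of $W$ receives the detour $D_j=W$.
\end{enumerate}
The deep end $b$ of $D_j$ cuts $K_j$ into the \emph{segments} $\{f\in K_j:f\le b\}$ and
$\{f\in K_j:f>b\}$, the second being dropped if it is empty. A cell without a detour is
a single segment, and we then set $w(D_j)=0$.

\begin{figure}[tb]
\centering
\begin{tikzpicture}[x=0.85cm,y=0.55cm]
\draw[ultra thick,|-|] (0,0.7)--(12,0.7) node[right]{Tape};
\draw[->] (-0.4,-0.5)--(-0.4,-2.5) node[midway,left]{\it time};
\draw (12,0)--(10.5,-0.3)--(11,-0.4)--(8.5,-0.9)--(9,-1)--(7,-1.4)--(10,-2)
      --(5,-3)--(5.5,-3.1)--(3,-3.6)--(3.5,-3.7)--(1,-4.2);
\draw[ultra thick,red] (7,-1.4)--(10,-2);
\draw[ultra thick,red,->] (1,-4.2)--(11.5,-6.3);
\draw[ultra thick,blue] (10.5,-0.3)--(11,-0.4) (8.5,-0.9)--(9,-1)
      (5,-3)--(5.5,-3.1) (3,-3.6)--(3.5,-3.7);
\end{tikzpicture}
\caption{A schedule on one window, drawn for $U=0$. The two long inward movements
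belong to the skeleton and are found by enumeration. The short ones read the set $Z$,
which is found by submodular minimization.}
\label{fig:skeleton}
\end{figure}

\paragraph{From skeletons to schedules.}
Fix a shift, a skeleton for every window, and a set $Z\subseteq F$ of files to be read
early. The head treats the segments by increasing depth; see
Figure~\ref{fig:skeleton}. We divide its movement into \emph{steps}. At its end, each
step \emph{credits} some files that have certainly been read by then.
\begin{itemize}
\item The \emph{sweep} of a segment $B=\{a,\dots,b\}$ is one step. The head goes from
$\beta_{a-1}$ to $\beta_b$, and on the way makes the detours of the optimal cover of
$Z\cap B$ given by Lemma~\ref{lem:lambda}. This step lasts
$\beta_b-\beta_{a-1}+2\lambda(Z\cap B)$ and credits $Z\cap B$.
\item If $b$ is the deep end of a skeleton detour, this detour comes next. For each of
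its files $f$, from the deepest to the shallowest, there is one step that ends when the
head reaches $\alpha_f$ and credits $f$. A last step brings the head back to $\beta_b$
and credits nothing. The durations of these steps do not depend on $Z$.
\end{itemize}

Let $\hat t_f$ be the end of the first step that credits $f$. The schedule reads $f$ by
time $\hat t_f$, so its cost is at most $\cost(\hat t)$. For a step $e$, let $d_e(Z)$ be
its duration and $R_e(Z)$ the set of files not credited by earlier steps. Then
\[
\cost(\hat t)=\sum_W E_W(Z),\qquad\text{where}\qquad
E_W(Z)=\sum_{e\text{ step of }W}d_e(Z)\cdot g(R_e(Z)).
\]
For a step $e$ of $W$, the set $R_e(Z)$ contains all files of the later windows. By the
second rule, it contains no file of the earlier ones. Therefore $E_W$ depends only on
the skeleton of $W$ and on $Z\cap W$, and windows can be optimized independently.

\paragraph{The algorithm \skel.}
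For each shift, each window $W$ and each skeleton of $W$, compute a set $Z\subseteq W$
minimizing $E_W$. Keep the best skeleton and set for each window. Return the schedule of
the shift for which $\sum_W E_W$ is smallest.

\subsection{Proof of the algorithm}

We first bound the number of skeletons and show that each minimization is tractable.

\begin{lemma}
\label{lem:count}
For every $j$, we have $\sum_{i\le j}r_i\le2(k+1)r_j$. Each window has at most $2k^2$
cells and at most $(9k^4)^{2k^2}$ skeletons.
\end{lemma}

\begin{proof}
Let $a$ and $f$ be the first files of $K_{j+1}$ and $K_{j+2}$. Since $f$ was not added
to $K_{j+1}$,
\[
r_{j+2}\ge\beta_f+U>(1+\delta)(\alpha_a+U)\ge(1+\delta)r_j .
\]
As $r_j$ increases with $j$, we get
$\sum_{i\le j}r_i\le2r_j\sum_{s\ge0}(1+\delta)^{-s}=2(k+1)r_j$.

Over $2k^2+1$ consecutive cells, $r_j$ grows by a factor larger than
$(1+\delta)^{k^2}\ge2^k$, so these cells cannot share a window. In the same way, over
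$2k+1$ consecutive blocks of a cell, $\beta_f+U$ would grow by a factor larger than
$(1+\delta^2)^k\ge1+\delta$, which is impossible. So a cell has at most $2k$ blocks and
a window at most $4k^3$. This leaves at most $1+2k\cdot4k^3\le9k^4$ choices per cell.
\end{proof}

\begin{lemma}
\label{lem:submodular}
Assume that $g$ is submodular and fix a skeleton of $W$. Then $Z\mapsto g(R_e(Z))$ is
nonincreasing and submodular for every step $e$ of $W$, and $E_W$ is submodular.
\end{lemma}

\begin{proof}
The order of the steps does not depend on $Z$. Let $A_e$ be the set of files not
credited by a step of a skeleton detour before $e$. Let $Y_e$ be the union of the
segments swept before $e$. Then $R_e(Z)=A_e\setminus(Z\cap Y_e)$. This map exchanges
unions and intersections, which gives the first statement. By Lemma~\ref{lem:lambda},
$d_e$ is nonnegative, nondecreasing and submodular. Each term of $E_W$ is thus
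submodular by Lemma~\ref{lem:product}.
\end{proof}

We now show that skeletons can imitate any schedule. The next lemma does not involve
$g$. For $t>0$, let
\[
\psi_\xi(t)=\sum_{\substack{p\equiv\xi\ (\mathrm{mod}\ k)\\ 2^p<5t/4}}2^{p+1}.
\]

\begin{lemma}
\label{lem:round}
For every schedule with reading times $(t_f)$ and every shift $\xi$, there are
skeletons and a set $Z$ such that $\hat t_f\le(1+25\delta)t_f+\psi_\xi(t_f)$ for all
files $f$.
\end{lemma}

\begin{proof}
Consider the detours $O_h$ of Lemma~\ref{lem:detours}. We say that $O_h$ \emph{belongs}
to the cell containing $h$. Call a cell $K_j$ \emph{thin} if $w(K_j)\le2\delta r_j$.
Call $O_h$ \emph{short} if it is contained in a thin cell, and \emph{long} otherwise. A
long detour belonging to a thin cell contains the first file of that cell.

\medskip\noindent\emph{Merging the long detours.}
Let $\omega_j$ be the total weight of the long detours belonging to $K_j$. If there are
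any, let $D'_j$ be the smallest detour containing all of them. We claim that
$w(D'_j)\le\omega_j$.

This is clear if $D'_j$ is one of them. Otherwise, $D'_j$ shares its first file with
some long $O_h$ and its deep end with another long $O_{h'}$, where $h<h'$ are both in
$K_j$. If $K_j$ is thin, these two detours overlap, so
$w(D'_j)\le w(O_h)+w(O_{h'})$. Suppose that $K_j$ is not thin. It has at least two
files, so its span is at most $\delta r_j$, and hence $U>\delta r_j$. Then
\[
w(D'_j)=w(O_h)+\beta_{h'}-\beta_h\le w(O_h)+U\le w(O_h)+w(O_{h'}),
\]
which proves the claim.

\medskip\noindent\emph{The skeletons.}
If $K_j$ is the last cell of its window $W$, we must take $D_j=W$. Its weight is at most
$r_j$, hence at most the threshold of $W$. For any other cell, we assign a detour only if
$D'_j$ exists. We then extend $D'_j$ to whole blocks, and let $D_j$ be the intersection
of the result with the window of $K_j$. The extension moves each end by at most
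$\delta^2r_j$, so
\begin{equation}
\label{eq:Dj}
w(D_j)\le\omega_j+2\delta^2r_j\qquad\text{if $K_j$ is not the last cell of its window.}
\end{equation}

\medskip\noindent\emph{The set $Z$.}
Put $f$ in $Z$ if $O_{h(f)}$ is short and $f$ lies in the same segment as $h(f)$. For a
segment $B$, the set $Z\cap B$ is covered by the short detours $O_h$ with $h\in B$. Let
$\lambda_j$ be the sum of $\lambda(Z\cap B)$ over the segments $B$ of $K_j$. Then
\begin{equation}
\label{eq:lambdaj}
\lambda_j\le\sum_{h\in H\cap K_j,\ O_h\text{ short}}w(O_h)
\qquad\text{and}\qquad \lambda_j\le4\delta r_j .
\end{equation}
The second bound holds because $Z$ only meets thin cells, and each of the at most two
segments of $K_j$ contributes at most $w(K_j)$.

\medskip\noindent\emph{The time at which a file is credited.}
Fix a file $f$. Let $h=h(f)$, let $K_j$ be the cell of $h$, and let $\Omega$ be the total
weight of the detours $O_{h'}$ with $h'<h$. Lemma~\ref{lem:detours} states that
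\begin{equation}
\label{eq:lower}
t_f\ge2\beta_h-\alpha_f+U+2\Omega .
\end{equation}
In particular, $t_f\ge\beta_h+U$. By the definition of cells,
$b_j-\beta_h\le\delta(\beta_h+U)$. It follows that $b_j-\beta_h\le\delta r_j$ and
$r_j\le(1+\delta)t_f\le5t_f/4$.

Let $\Lambda=\sum_{i<j}(\lambda_i+w(D_i))$. We distinguish three cases.
\begin{itemize}
\item $f\in Z$ and $f$ is in the second segment of $K_j$. Then
$\hat t_f\le b_j+2\Lambda+2w(D_j)+2\lambda_j$. Here $K_j$ is not the last cell of its
window. Moreover, $h$ is also in the second segment, so $\Omega$ counts every long detour
belonging to $K_j$.

\item $f\in Z$ and $f$ is in the first or only segment of $K_j$, or $f$ lies in an earlier
window. Then $f$ is credited by the end of the first sweep of $K_j$, so
$\hat t_f\le b_j+2\Lambda+2\lambda_j$.

\item $f\notin Z$ and $f$ lies in the window of $K_j$. We check that $f\in D_j$. This is
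immediate if $K_j$ is the last cell of the window or if $O_h$ is long. Otherwise, $K_j$ is
thin, $f$ is in its first segment and $h$ is in its second. Then $D_j$ exists and contains
the first file of $K_j$, hence the whole first segment. So $f$ is credited at the latest
during $D_j$, and $\hat t_f\le2b_j-\alpha_f+U+2\Lambda+2\lambda_j$.
\end{itemize}
Set $\Lambda'=\Lambda+w(D_j)$ in the first case and $\Lambda'=\Lambda$ in the other two.
Since $b_j\ge\alpha_f$, all three cases give
\[
\hat t_f\le2b_j-\alpha_f+U+2\Lambda'+2\lambda_j .
\]
The windows preceding that of $K_j$ have distinct thresholds smaller than
$r_j\le5t_f/4$. Their last detours therefore weigh at most $\psi_\xi(t_f)/2$ in total.
Together with~\eqref{eq:Dj}, \eqref{eq:lambdaj} and Lemma~\ref{lem:count}, this yields
\[
2\Lambda'\le2\Omega+4\delta^2\sum_{i\le j}r_i+\psi_\xi(t_f)
\le2\Omega+10\delta r_j+\psi_\xi(t_f).
\]
Comparing with~\eqref{eq:lower}, we conclude that
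\[
\hat t_f-t_f\le2(b_j-\beta_h)+2\lambda_j+10\delta r_j+\psi_\xi(t_f)
\le20\delta r_j+\psi_\xi(t_f)\le25\delta t_f+\psi_\xi(t_f).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:exists}
For every backlog function, submodular or not, there are a shift, skeletons and a set $Z$
such that $\cost(\hat t)\le(1+30\delta)\opt$.
\end{lemma}

\begin{proof}
Let $\varphi_\xi(t)=(1+25\delta)t+\psi_\xi(t)$. The sum $\sum_\xi\psi_\xi(t)$ is a
geometric series of value less than $5t$. So the average of $\varphi_\xi(t)$ over the $k$
shifts is at most $(1+30\delta)t$.

Apply Lemma~\ref{lem:round} to an optimal schedule. For each shift, $\cost(\hat t)$ is at
most the cost of the vector $(\varphi_\xi(t_f))_{f\in F}$. As $\varphi_\xi$ is
nondecreasing, this vector is ordered like $(t_f)$. Its cost is thus given
by~\eqref{eq:lovasz} with the same nonnegative coefficients for all shifts. The average of
these costs is at most $(1+30\delta)\opt$, so some shift meets this bound.
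\end{proof}

\begin{theorem}
\label{thm:main}
Let $g$ be a submodular backlog function given by a value oracle. For every $U\ge0$ and
$\eps\in(0,1]$, \skel returns a schedule of cost at most $(1+\eps)\opt$. Its running time
is $2^{O(\eps^{-2}\log(2/\eps))}$ times a polynomial in the input size, whose degree does
not depend on $\eps$.
\end{theorem}

\begin{proof}
The algorithm minimizes $\cost(\hat t)$ over all shifts, skeletons and sets $Z$, so the
guarantee follows from Lemma~\ref{lem:exists}. There are $k$ shifts, each with at most $n$
windows. Each window has $2^{O(k^2\log k)}$ skeletons by Lemma~\ref{lem:count}. For each
of them, $E_W$ is submodular by Lemma~\ref{lem:submodular}, and can be evaluated with
$O(k^2n)$ oracle calls. Finally, a submodular function on at most $n$ elements can be
minimized exactly with a number of evaluations and arithmetic operations polynomial in
$n$~\cite{IFF01,Sch00}.
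\end{proof}

\subsection{Two variants}

Both variants keep the enumeration of \skel. They only change how $Z$ is chosen for a
given window $W$ and skeleton.

\subsubsection{Using minimum cuts: \cutskel}

Consider set requests. Let $N=n+\sum_u|S_u|$, and let $M\ge2$ bound $m$, $U$ and the
multiplicities. Write $G_e(Z)=g(R_e(Z))$. For a segment $B$, let $G_B$ be the function
$G_e$ of its sweep and let $L_B(Z)=2\lambda(Z\cap B)$. Then
\[
E_W(Z)=\sum_e c_e\,G_e(Z)+\sum_B L_B(Z)\,G_B(Z)
\]
for integer constants $c_e\ge0$, and the second sum has at most $4k^2$ terms. We remove
these products by guessing the values of their factors at the optimum. For nonnegative
guesses $\bar L_B$ and $\bar G_B$, let
\[
\Phi(Z)=\sum_e c_e\,G_e(Z)+\sum_B\big(\bar G_B\,L_B(Z)+\bar L_B\,G_B(Z)\big).
\]
This function is submodular, so it has a unique inclusion-minimal minimizer $Z^\circ$.

\begin{lemma}
\label{lem:guess}
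Let $Z^*$ minimize $E_W$, and write $L_B^*=L_B(Z^*)$ and $G_B^*=G_B(Z^*)$. Suppose that
every segment $B$ satisfies
\[
G_B^*\le\bar G_B\le(1+\delta)G_B^*\qquad\text{and}\qquad
\bar L_B\le L_B^*\le(1+\delta)\bar L_B .
\]
Then $E_W(Z^\circ)\le(1+5\delta)E_W(Z^*)$.
\end{lemma}

\begin{proof}
Let $\Phi^*$ be the function $\Phi$ for the exact guesses $L_B^*$ and $G_B^*$. Let
$Q=\sum_BL_B^*G_B^*$, so that $Q\le E_W(Z^*)$. For every $Z$,
\[
E_W(Z)=\Phi^*(Z)-Q+\sum_B\big(L_B(Z)-L_B^*\big)\big(G_B(Z)-G_B^*\big).
\]
Since $L_B$ is nondecreasing and $G_B$ is nonincreasing, we get
\begin{equation}
\label{eq:tangent}
E_W(Z)\le\Phi^*(Z)-Q\qquad\text{whenever $Z\subseteq Z^*$ or $Z\supseteq Z^*$,}
\end{equation}
with equality for $Z=Z^*$.

We first show that $Z^\circ\subseteq Z^*$. Let $Y=Z^\circ\cup Z^*$. Using
$\bar G_B\ge G_B^*$ and $\bar L_B\le L_B^*$, and then~\eqref{eq:tangent}, we have
\[
\Phi(Y)-\Phi(Z^*)\ \ge\ \Phi^*(Y)-\Phi^*(Z^*)\ \ge\ E_W(Y)-E_W(Z^*)\ \ge\ 0 .
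\]
Submodularity then gives $\Phi(Z^\circ\cap Z^*)\le\Phi(Z^\circ)$, and the minimality of
$Z^\circ$ implies $Z^\circ\subseteq Z^*$.

The assumptions also give $\Phi^*\le(1+\delta)\Phi$ and $\Phi\le(1+\delta)\Phi^*$, so
$\Phi^*(Z^\circ)\le(1+\delta)^2\Phi^*(Z^*)$. By~\eqref{eq:tangent},
\[
E_W(Z^\circ)\le(1+\delta)^2\big(E_W(Z^*)+Q\big)-Q
\le\big(2(1+\delta)^2-1\big)E_W(Z^*)\le(1+5\delta)E_W(Z^*).\qedhere
\]
\end{proof}

The values $L_B^*$ and $G_B^*$ are integers between $0$ and $4NM$. Rounding them down or
up to $\lceil\log_2k\rceil+1$ significant binary digits gives guesses that satisfy
Lemma~\ref{lem:guess}. Each guess thus has $O(k\log(NM))$ candidates. The algorithm
\cutskel tries all combinations, computes $Z^\circ$ for each, and keeps the set with the
smallest value of $E_W$.

\begin{theorem}
\label{thm:fast}
For set requests, every $U\ge0$ and every fixed $\eps\in(0,1]$, \cutskel is a
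deterministic $(1+\eps)$-approximation running in time $N^{1+o(1)}(\log M)^{O(1)}$. The
hidden constants, including the exponent of $\log M$, depend on $\eps$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:exists} and~\ref{lem:guess}, the ratio is at most
$(1+5\delta)(1+30\delta)\le1+\eps$.

Assign each request to the window of its deepest file. Let $N_W$ be $|W|$ plus the total
size of the requests assigned to $W$, so that $\sum_WN_W=N$. During the steps of $W$, the
requests assigned to earlier windows are served and those assigned to later windows are all
pending. They only add a constant to each $G_e$, and these constants are obtained by suffix
sums. For fixed $k$, the window has $O(|W|)$ steps, so $E_W$ can be evaluated with $O(N_W)$
operations.

We now express the minimization of $\Phi$ as a minimum cut problem with $O(N_W)$ arcs.
Consider a sum of terms $c\cdot\max(0,y-y')$, where $c\ge0$ and $y,y'$ are binary variables
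or constants. Create an arc $y\to y'$ of capacity $c$ for each term, with the constant $1$ as
source and the constant $0$ as sink. The sum is then the capacity of the cut whose source
side consists of the variables equal to $1$. A constraint $y\le y'$ is such a term with a
sufficiently large $c$. Let the variable $z_f$ indicate that $f\in Z$. There are two kinds of
terms in $\Phi$.
\begin{itemize}
\item \emph{The terms $\bar G_BL_B(Z)$.} List the files of $B$ and the gaps between
consecutive ones by increasing depth. Give a variable $y_i$ to the $i$-th piece of the list,
and set $y_0=0$. Charge $y_i$ times the length of the piece, plus
$U\cdot\max(0,y_i-y_{i-1})$. Require $z_f\le y_i$ when the piece is the file $f$. Each run of
ones pays its length plus $U$, so the minimum charge is $\lambda(Z\cap B)$. We multiply these
charges by $2\bar G_B$.

\item \emph{The other terms.} They have the form $\sum_ec'_eG_e(Z)$ with constants
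$c'_e\ge0$. Let $\theta_f(z_f)$ be the sum of $c'_e$ over the steps of $W$ up to and including
the first one that credits $f$. We have $\theta_f(1)\le\theta_f(0)$, and a request $u$ assigned
to $W$ contributes $x_u\max_{f\in S_u\cap W}\theta_f(z_f)$.

Let $v_0=\max_{f\in S_u\cap W}\theta_f(1)$. Order $S_u\cap W$ as $f_1,\dots,f_s$ so that
$v_i=\max(v_0,\theta_{f_i}(0))$ is nondecreasing. Then $\max_f\theta_f(z_f)$ equals $v_i$ for
the largest $i$ with $z_{f_i}=0$, or $v_0$ if there is none. This is the minimum of
$v_0+\sum_i(v_i-v_{i-1})(1-y_i)$ over new variables subject to $y_i\le z_{f_i}$ and
$y_1\le\dots\le y_s$.
\end{itemize}
The minimum cut with the smallest source side yields $Z^\circ$, and it is found by a search in
the residual graph of a maximum flow. In a network with $a$ arcs and integer capacities at most
$C$, a maximum flow can be computed deterministically in time
$a^{1+o(1)}(\log C)^{O(1)}$~\cite{BCK23}. Here $C=(NM)^{O(1)}$. For fixed $k$, each window
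requires $(\log(NM))^{O(1)}$ such computations. Summing over the windows and the shifts gives
the claimed time.
\end{proof}

\subsubsection{Dropping submodularity: \simpleskel}

For a general backlog function, we can no longer minimize $E_W$ over all sets. The algorithm
\simpleskel only tries the sets $Z\subseteq W$ that are unions of segments. There are at most
$2^{4k^2}$ of them.

\begin{theorem}
\label{thm:three}
For every backlog function given by a value oracle, every $U\ge0$ and every $\eps\in(0,1]$,
\simpleskel is a $(3+\eps)$-approximation. It satisfies the time bound of
Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Take the shift, the skeletons and the set $Z$ of Lemma~\ref{lem:exists}. Let $Z'$ be the union of
the segments that meet $Z$. If a segment $B$ meets $Z$, then $\lambda(Z\cap B)\ge U$. So
$\lambda(B)$, which is at most $w(B)$, exceeds $\lambda(Z\cap B)$ by at most the span of $B$.

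Replacing $Z$ by $Z'$ thus delays the end of a step by at most twice the total span of the
segments swept so far. This total is at most the largest depth reached, which is at most the
original end time of the step. Each file is credited at the same step as before or at an earlier
one. So every $\hat t_f$ is at most tripled, and the cost is at most
$3(1+30\delta)\opt\le(3+\eps)\opt$. The time bound follows from Lemma~\ref{lem:count}.
\end{proof}

\section{Lower bounds}
\label{sec:hard}

All instances of this section have $U=0$. We describe them with rational numbers, which are then
scaled to integers. The gaps between files can be filled with unrequested files. The proofs rely
on~\eqref{eq:time} and on the fact that the inward distance is at least the total size of the
files read.

\subsection{Requests for two files}

\begin{theorem}
\label{thm:nphard}
Minimizing the sum of the service times of set requests is strongly NP-hard, even if $U=0$ and each
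request has at most two files. In particular, there is no fully polynomial approximation scheme
unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
We reduce from the NP-hard problem of deciding whether an unweighted graph has a cut with at least
$\kappa\ge1$ edges~\cite{GJS76}. Let the vertices be $1,\dots,\nu$, and assume that vertex $\nu$ is
isolated. Replace each edge by two opposite arcs, and let $\mu\ge1$ be the number of arcs. The size
$\mathit{cut}(y)$ of the cut defined by $y\in\{0,1\}^\nu$ is the number of arcs $(u,v)$ with $y_u=1$
and $y_v=0$. Let $X=40\nu\mu^2$. The instance is as follows.
\begin{itemize}
\item Each vertex $v$ has two \emph{vertex files}: $v^-$ at depths $[3v,3v+1]$ and $v^+$ at depths
$[3v+1,3v+2]$. Each of them is requested alone, with multiplicity $X$.
\item Each arc $e=(u,v)$ has an \emph{arc file}, also called $e$, of size $\pi_e/(4\nu X)$, where
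$\pi_e=20\nu-7(u+v)+1$. There is one request $\{e,u^-\}$ and one request $\{e,v^+\}$.
\end{itemize}
The arc files are packed contiguously from depth $0$. Since $0<\pi_e\le20\nu$, their total size $\eta$
is at most $5\mu/X$, and thus $4\mu\eta\le1/2$. Multiplying all lengths by $4\nu X$ makes them
polynomially bounded integers. Let
\[
\Gamma=\sum_{v=1}^\nu(14v-1)\qquad\text{and}\qquad T=X\Gamma+20\nu\mu-2\kappa+1 .
\]
We show that the graph has a cut of size at least $\kappa$ if and only if $\opt\le T$.

\medskip
Suppose that $\mathit{cut}(y)\ge\kappa$, where we may take $y_\nu=0$. The head first makes a
single-file detour on each arc $(u,v)$ with $y_u=1$ and $y_v=0$. Let $\sigma\le\eta$ be the total size
of these files. It then treats the vertices in order. If $y_v=1$, it makes one detour on $v^-$ and one
on $v^+$. If $y_v=0$, it reads both with one detour, hence $v^+$ first. This gives
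\begin{equation}
\label{eq:vertex}
t_{v^-}=7v-2y_v+2\sigma,\qquad t_{v^+}=7v-1+2y_v+2\sigma .
\end{equation}
After reading $\nu^-$, the head keeps moving inward and reads the remaining arc files by time
$10\nu+2\sigma$.

The single-file requests cost $X\Gamma+4\nu X\sigma$. This is $X\Gamma$ plus $\pi_e$ for each arc $e$
read at the beginning. The two requests of such an arc cost $7(u+v)-3+4\sigma$, which together with
$\pi_e$ makes $20\nu-2+4\sigma$. The two requests of any other arc cost at most $20\nu+4\sigma$. The
total is at most $X\Gamma+20\nu\mu-2\kappa+4\mu\eta\le T-1/2$.

\medskip
Conversely, consider a schedule of cost at most $T$. By~\eqref{eq:time}, if $f$ is the $i$-th vertex file
read, then $t_f\ge\alpha_f+2i$. These bounds add up to $\Gamma$. Suppose that, before the last vertex
file is read, the head travels an inward distance of at least $1$ outside the vertex files. Then the
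last bound increases by $2$, and the cost is at least $X\Gamma+2X>T$, a contradiction.

Hence, until that time, the head never crosses inward a gap between two vertices, nor the gap between the
arc files and the first vertex. It follows that the vertices are treated in increasing order. It also
follows that each arc file is either \emph{early}, read before all vertex files, or \emph{late}, read
after all of them.

Let $\sigma$ be the total size of the early files, and let $y_v=1$ if and only if $v^-$ is read before
$v^+$. By~\eqref{eq:time}, the right-hand sides of~\eqref{eq:vertex} are lower bounds on $t_{v^-}$ and
$t_{v^+}$. So the single-file requests cost at least $X\Gamma$ plus $\pi_e$ for each early arc $e$.
Together with its two requests, an early arc $(u,v)$ accounts for at least
\[
\pi_e+7(u+v)-1-2(y_u-y_v)=20\nu-2(y_u-y_v).
\]
The last vertex file is completed at time at least $7\nu$ and at depth at least $3\nu$. So the two
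requests of a late arc cost at least $2(10\nu-\eta)$. Altogether,
\[
T\ \ge\ X\Gamma+20\nu\mu-2\,\mathit{cut}(y)-2\mu\eta .
\]
This gives $\mathit{cut}(y)>\kappa-1$, hence $\mathit{cut}(y)\ge\kappa$.

Finally, $\opt$ is either at most $T-1/2$ or larger than $T$, and $T$ is polynomially bounded. A fully
polynomial scheme would distinguish the two cases.
\end{proof}

\subsection{Replicated requests}

We now show that replication rules out an approximation scheme, and that the constant $3$ of
Theorem~\ref{thm:three} is the right one. In particular, when $U=0$, no polynomial algorithm for
replicated requests has a better constant ratio than \gs, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}
\label{thm:replica}
Consider the sum of the service times of replicated requests, with $U=0$. Unless
$\mathrm P=\mathrm{NP}$:
\begin{enumerate}
\item there is no polynomial-time approximation scheme, even if each request asks for one object and
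each object has at most two copies;
\item for every $\eps>0$, there is no polynomial-time $(3-\eps)$-approximation, even if the number of
copies of each object is bounded by a constant depending on $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement, we use the fact that minimum vertex cover in cubic graphs has no approximation
scheme unless $\mathrm P=\mathrm{NP}$~\cite{AK00}. Take a cubic graph on the vertices $1,\dots,\nu$, whose
minimum cover has size $\tau\ge\nu/2$. Fix $\gamma\in(0,1)$ and let $X=\lceil5\nu/\gamma\rceil$. Vertex $v$
is a file at depths $[v-1,v]$. Each edge is an object with a copy in both of its endpoints, and is
requested once. One more file, at depths $[2X,2X+1]$, holds an object requested $X$ times.

Making a single-file detour on each vertex of a minimum cover serves all edges by time $3\nu$. Hence
\[
\opt\le X(2X+2+2\tau)+\tfrac92\nu^2\le X(2X+2+2\tau+\gamma\nu).
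\]
Conversely, given a schedule, let $V$ be the set of vertices read before the deep file. Let $q$ be the
number of edges that $V$ does not cover. From $V$ we obtain a cover of size $\tau'\le|V|+q$. The deep file
is read at time at least $2X+2+2|V|$, and each uncovered edge waits at least $2X$. So the schedule costs at
least $X(2X+2+2\tau')$. If it costs at most $(1+\gamma^2)\opt$, then
$\tau'\le\tau+O(\gamma\nu)=(1+O(\gamma))\tau$. An approximation scheme for our problem would thus give one
for vertex cover in cubic graphs.

\medskip
For the second statement, we use a theorem of Dinur, Guruswami, Khot and Regev~\cite{DGKR05}. For every
$\eta>0$, there is a constant $d$ for which the following is NP-hard. Given a $d$-uniform hypergraph with
positive rational vertex weights summing to $1$, distinguish the case where some vertex cover has weight at
most $\eta$ from the case where every vertex cover has weight at least $1-\eta$.

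Fix an integer $J$. For $j=1,\dots,J$, the \emph{zone} $j$ occupies the depths $[j-1,j]$. It contains one
file per vertex, whose size is the weight of the vertex. For each zone and each hyperedge, there is an object
with a copy in the $d$ corresponding files of the zone. Call a zone \emph{covered} when its files already read
form a vertex cover. Request $j$ asks for all objects of the zones $1,\dots,j$, so it is served when these
zones are all covered. Its multiplicity, before scaling, is $\frac1j-\frac1{j+1}$.

Suppose that some cover has weight at most $\eta$. Making single-file detours on this cover in every zone
serves request $j$ by time $(1+2\eta)j$. Therefore
\[
\opt\le(1+2\eta)\sum_{j=1}^J\frac1{j+1}\le(1+2\eta)\ln(J+1).
\]

Suppose now that every cover has weight at least $1-\eta$, and consider any schedule. Let
$1=a_0<a_1<\dots<a_s=J+1$ be the successive values of the index of the first uncovered zone, where $J+1$ means
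that all zones are covered. When this index jumps from $a_{i-1}$ to $a_i$, the file just read lies in zone
$a_{i-1}$. The head is then at depth at least $a_{i-1}-1$, and it has read files of total size at least
$(1-\eta)(a_i-1)$. By~\eqref{eq:time}, the jump occurs at time at least $(1-\eta)(2a_i+a_{i-1}-3)$.

The requests served by this jump have total multiplicity $1/a_{i-1}-1/a_i$. Writing $\rho_i=a_i/a_{i-1}$, the
cost is at least
\[
(1-\eta)\sum_{i=1}^s(2a_i+a_{i-1}-3)\Big(\frac1{a_{i-1}}-\frac1{a_i}\Big)
\ \ge\ (1-\eta)\Big(\sum_{i=1}^s\big(2\rho_i-1-\rho_i^{-1}\big)-3\Big).
\]
The function $2\rho-1-\rho^{-1}-3\ln\rho$ vanishes at $\rho=1$, and its derivative
$(2\rho-1)(\rho-1)/\rho^2$ is nonnegative for $\rho\ge1$. Since $\prod_i\rho_i=J+1$, we obtain
\[
\opt\ge(1-\eta)\big(3\ln(J+1)-3\big).
\]
For a small enough constant $\eta$ and a large enough constant $J$, the ratio between the two cases exceeds
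$3-\eps$.
\end{proof}

\section{Conclusion}

We studied linear tape scheduling when users wait for several files. For set requests, and for every
submodular backlog function, there is an efficient approximation scheme. Two files per request already make the
problem strongly NP-hard. For replicated requests, the approximation threshold is $3$.

These results are theoretical. The number of skeletons is far too large for the scheme to be run as stated, and
we made no experiments. Lemma~\ref{lem:submodular} holds for any single skeleton, however, so it can also be used
to complete long detours proposed by a heuristic. On the theoretical side, the best dependence on $\eps$ is
unknown, and so is the approximation threshold when each object has only two copies. Our proofs do not cover the
two extensions of the model mentioned in~\cite{HSS22}.

\paragraph{Other starting positions.}
If the head starts inside the tape, it may alternate between the two sides. Skeletons would then also have to
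describe the excursions to the right of the starting point.

\paragraph{Reading slower than seeking.}
If reading slows the head down, a long movement no longer reads files for free. A file then has several costly
options, and the argument of Lemma~\ref{lem:submodular} breaks down. As the ratio of the two speeds grows, the
problem approaches single-machine scheduling with precedence constraints. Whether a scheme exists for a fixed
ratio larger than $1$ is open.

\end{document}
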